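# Moment restrictions can improve the minimax rate for the conditional error distribution when the regression function is rough

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model $Y=m(X)+\varepsilon$ with univariate random design, restrictions $E[g(\varepsilon,X)\mid X]=0$ are known to change the asymptotic bias and variance of estimators of the conditional error distribution. We show that they can also change the optimal rate. Let $m$ be Hölder of order $\alpha\le1$. Let the error law be Hölder of order $\beta$ in the covariate, with sufficiently many moments and derivatives in its argument. For $k$ restrictions satisfying a rank condition we determine the exact minimax rate at a fixed covariate value. Each restriction raises the exponent until the rate for observed errors is reached, which happens if and only if $(k+2)\alpha\ge\beta/(2\beta+1)$. For small $\alpha$, a known variance function multiplies the exponent by $5/4$. Known moments also permit shrinking confidence bands that are valid for every measurable $m$ with $|m|\le1$, and we find the optimal order of their width.

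AMS Classification: Primary 62G08, Secondary 62C20, 62G15, 62G30

Keywords and Phrases: auxiliary information, confidence band, cumulants, error distribution, minimax rate, random design

## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent observations from the regression model
$$Y=m(X)+\varepsilon,\qquad E[\varepsilon\mid X]=0,\tag{1.1}$$
with $X\in[0,1]$. The error may depend on the covariate. We wish to estimate its conditional distribution function $F=F_{\varepsilon|X}(\cdot|x_0)$ at a fixed $x_0\in(0,1)$. Further knowledge about the error, such as its variance or one of its quantiles, takes the form
$$E[g(\varepsilon,x)\mid X=x]=0\quad\text{for all }x,\tag{1.2}$$
where $g=(g_1,\dots,g_k)^\top$ is known. Centeredness is not counted among these $k$ restrictions, and $k=0$ is allowed.

Residual-based estimators of an error distribution that is free of the covariate were studied by Akritas & Van Keilegom (2001) and Müller, Schick & Wefelmeyer (2007). Moment restrictions can be imposed by empirical likelihood; see Qin & Lawless (1994) and, for residuals, Kiwitt, Nagel & Neumeyer (2008) and Oryshchenko & Smith (2019). The closest work to ours is Kiwitt & Neumeyer (2010), who introduced the problem (1.1)–(1.2). For twice differentiable $m$ they obtain Gaussian limits for a kernel estimator and for its empirical likelihood version. Both converge at the same rate, so the value of (1.2) is a matter of constants.

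We ask whether finitely many restrictions can be worth a power of $n$. The place to look is suggested by variance estimation, which becomes harder when $m$ is very rough; see Wang, Brown, Cai & Levine (2008) for fixed design, and Shen, Gao, Witten & Han (2020) and Aronow & Lopatto (2026) for random design.

Let $m$ have Hölder smoothness $\alpha\in(0,1]$, and let the error law have smoothness $\beta>0$ in $x$. With observed errors the rate would be $n^{-\gamma}$, where $\gamma=\beta/(2\beta+1)$. For $j\ge2$ put
$$p_j=2\lfloor j/2\rfloor,\qquad e_j=\min\Big\{\gamma,\ \frac{(j+p_j)\alpha\gamma}{p_j\alpha+\gamma}\Big\},\qquad \rho_j=n^{-e_j}.\tag{1.3}$$
The exponents increase strictly until they reach $\gamma$, and $e_j=\gamma$ if and only if $j\alpha\ge\gamma$. The rate $\rho_2$ is the one found by Shen et al. (2020) for the variance function.

In section 2 we show that the minimax rate for $F$ under $k$ restrictions is $\rho_{k+2}$. We need a rank condition on $g$, a design density bounded above and below, $4k+8$ error moments, and $2k+4$ derivatives of $F_{\varepsilon|X}$ in $y$. The lower bound needs one smooth error law that is compatible with these conditions. The rank condition cannot be dropped, because odd restrictions do not improve the rate over a class containing symmetric laws.

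In section 3 we consider confidence bands whose coverage does not rely on any smoothness of $m$. Without restrictions such bands cannot shrink. If the conditional moments of orders $2,\dots,k+1$ are known, their optimal width at $\alpha$-Hölder $m$ is $\rho_p$ with $p=p_{k+1}$. Section 4 gives examples and section 5 concludes. Assumptions and proofs are collected in the appendix.

Several ingredients come from earlier work. Close pairs of design points were used by Müller, Schick & Wefelmeyer (2003), Robins, Li, Tchetgen & van der Vaart (2008) and Shen et al. (2020). Aronow & Lopatto (2026) and Dobriban, Mukherjee, Robins & Wang (2026) combine such pairs with more distant points, and our counting of cells follows the former. The insensitivity of cumulants to regression error is exploited by Jin, Mackey & Syrgkanis (2025). Our lower bounds build on moment matching as in Lepski, Nemirovski & Spokoiny (1999) and the variance papers above.

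## 2 Estimation under moment restrictions

For a function $\varphi(y,x)$ define
$$H_\varphi(\theta,x)=E[\varphi(\varepsilon+\theta,x)\mid X=x],\qquad\text{and let}\quad v_j(x)=\partial_\theta^jH_g(0,x)\in\mathbb R^k.$$
Heuristically, unresolved oscillations of $m$ act as extra noise. If this noise has small cumulants $\tau_j$, the residuals violate (1.2) by about $\sum_j\tau_jv_j/j!$. When $v_2(x_0),\dots,v_{r-1}(x_0)$ are linearly independent, the violation reveals $\tau_2,\dots,\tau_{r-1}$, and only effects of order $r$ and higher remain.

Fix $r\in\{2,\dots,k+2\}$ and set
$$s=2r,\quad \rho=\rho_r,\quad h=\rho^{1/\beta},\quad \lambda=(nh\rho^2)^{-1},\quad\delta=\rho^{1/s},\quad J=[x_0-h/2,\,x_0+h/2].\tag{2.1}$$
Let $\mathcal P$ be the space of polynomials of degree at most $\ell=\lceil\beta\rceil-1$, with the supremum norm $\|\cdot\|$ on $J$. The power series in this section are formal and are truncated after total degree $s$.

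*Step 1: triples.* From the first $\lfloor n/2\rfloor$ observations compute a regressogram $\hat m$ with bin width of order $n^{-1/(2\alpha+1)}$. Set it to zero on empty bins and truncate it to $[-1,1]$.

Call a cell $[l/n,(l+1)/n)\subset J$ *good* if it contains exactly three of the remaining design points, two of which are within distance $\lambda/n$. Relabel the points of the $N$ good cells as $X_i,X_i',X_i''$, where $X_i<X_i'$ is the closest pair. Put
$$U_i=Y_i-Y_i',\qquad V_i=Y_i-Y_i'',\qquad\hat\varepsilon_i=Y_i-\hat m(X_i).$$
For $a\in\mathbb R^N$, let $\Pi a\in\mathcal P$ be the least squares fit to $a$ at $X_1,\dots,X_N$. Inside $\Pi$, a polynomial stands for its vector of values, and operations on vectors are coordinatewise. If the fit is not unique, all estimators are set to zero.

*Step 2: preliminary cumulants.* Define $\hat\Gamma(z,w)=\sum_{\mu+\nu\ge1}\hat\Gamma_{\mu\nu}z^\mu w^\nu/(\mu!\nu!)$, with coefficients in $\mathcal P$, by
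$$\Pi\exp\{zU+wV-\hat\Gamma(z,w)\}=1.\tag{2.2}$$
This determines each coefficient explicitly from those of lower degree. Put $\hat\kappa_j=\hat\Gamma_{j0}/2$ for even $j$ and $\hat\kappa_j=\hat\Gamma_{j-1,1}$ for odd $j$.

*Step 3: deconvolution.* For a candidate cumulant series $\xi(z)=\sum_{j=2}^s\xi_jz^j/j!$ with $\xi_j\in\mathcal P$, consider
$$\hat{\mathsf M}(z;\xi):\ q\mapsto\Pi\big[q\exp\{z\hat\varepsilon-\xi(z)\}\big].$$
This is a series of operators on $\mathcal P$ whose constant term is the identity. Denote its inverse series by $\sum_j\hat{\mathsf W}_j(\xi)z^j$.

Let $\hat G_\varphi(\theta)$ be the polynomial in $\theta$ of degree less than $s$, with coefficients in $\mathcal P$, that equals $\Pi[(\varphi(\hat\varepsilon_i+\theta,X_i))_i]$ at $\theta=0,\delta,\dots,(s-1)\delta$. Define
$$\Psi_\varphi(\xi)=\sum_{j=0}^{s-1}\hat{\mathsf W}_j(\xi)\,\hat G_\varphi^{(j)}(0)\in\mathcal P .$$

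*Step 4: the restrictions.* Let $\tilde\xi$ be a measurable minimizer of $\max_l\|\Psi_{g_l}(\xi)\|$ subject to
$$\xi_j=\hat\kappa_j\ \ (j\ge r),\qquad\|\xi_j-\hat\kappa_j\|\le1/\log n\ \ (j<r).$$
For $r=2$ there is nothing to minimize. The estimator is
$$\tilde F_n(y)=\Psi_{I\{\cdot\le y\}}(\tilde\xi)(x_0).$$

Section A defines the class $\mathcal M_\alpha(g,r)$, which depends on a constant $L$, and the notion of a reference density. In this class $v_2(x_0),\dots,v_{r-1}(x_0)$ are uniformly linearly independent.

**Theorem 2.1** *Let $0<\alpha\le1$ and $\beta>0$.*

*(a) For $2\le r\le k+2$ and every $L$, uniformly over $\mathcal M_\alpha(g,r)$,*
$$\|\tilde F_n-F\|_\infty=O_p(\rho_r).$$

*(b) Let $r=k+2$. Suppose that $g$ has a reference density for which $v_2(x_0),\dots,v_{k+1}(x_0)$ are linearly independent. If $L$ is large enough, there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\bar F_n}\ \sup_{P\in\mathcal M_\alpha(g,r)}P\big(\|\bar F_n-F\|_\infty\ge c\rho_r\big)\ge\tfrac14,\tag{2.3}$$
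*where the infimum is over all estimators. This holds even if $X$ is known to be uniform.*

*(c) Suppose that each $g_l(\cdot,x)$ is odd, up to a null set, and that $g$ has a reference density that is symmetric in $y$. Then, for large $L$, (2.3) holds with $r=2$, whatever the value of $k$.*

Sections B.1 and B.2 contain the proof.

**Remark 2.2** A gain in rate requires $\alpha<\gamma/2$. The theorem is therefore consistent with the equal rates found by Kiwitt & Neumeyer (2010). We assume much less smoothness of $m$ and of the design density than they do, and more smoothness of $F_{\varepsilon|X}$ in $y$.

## 3 Confidence bands without smoothness of the regression function

In this section the conditional moments $\mu_2(x),\dots,\mu_{k+1}(x)$ are known, so that
$$g_l(y,x)=y^{l+1}-\mu_{l+1}(x),\qquad l=1,\dots,k.\tag{3.1}$$
The matrix $(v_2,\dots,v_{k+1})$ is then triangular with diagonal $2!,\dots,(k+1)!$, and the rank condition holds automatically.

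Write $\mathcal M_\alpha=\mathcal M_\alpha(g,k+2)$. Let $\mathcal M$ be the larger class in which $m$ is only required to be measurable with $|m|\le1$. Fix $\eta\in(0,1/4)$. A band with centre $\bar F_n$ and half-width $\hat w_n$ is called *honest* if
$$\liminf_{n\to\infty}\inf_{P\in\mathcal M}P\big(\|\bar F_n-F\|_\infty\le\hat w_n\big)\ge1-\eta .$$
Coverage over a large class often prevents a band from being short on a subclass, as in Low (1997). On the other hand, a known variance lets one estimate the error of $\hat m$, which is the basis of confidence balls for $m$ such as those of Baraud (2004). We use known even moments in this way to check from the data that the deconvolution is accurate.

**Theorem 3.1** *Let $0<\alpha\le1$, $\beta>0$, and let $g$ be given by (3.1). For $k\ge1$ put $p=p_{k+1}$.*

*(a) If $k\ge1$, there are an honest band and a constant $T$, both depending on $\alpha,\beta,k,L,\eta$, such that*
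$$\liminf_{n\to\infty}\inf_{P\in\mathcal M_\alpha}P(\hat w_n\le T\rho_p)\ge1-\eta .$$

*(b) Suppose that $g$ has a reference density and $L$ is large enough. If $k\ge1$, there is $c>0$ such that every honest band satisfies*
$$\liminf_{n\to\infty}\sup_{P\in\mathcal M_\alpha}P(\hat w_n\ge c\rho_p)\ge\tfrac14 .$$
*If $k=0$, the same holds with $\rho_p$ replaced by $1$.*

The band is constructed in section B.3, where the theorem is proved.

**Remark 3.2** Below the threshold $(k+2)\alpha=\gamma$, every further known moment improves the rate of estimation. Only moments of even order improve the order of the width of an honest band.

## 4 Examples and comparison with empirical likelihood

**Example 1.** Let $g(y,x)=y^2-\sigma^2(x)$, where $\sigma^2$ is known, positive and $\beta$-Hölder. The logistic law with variance $\sigma^2(x)$ is a reference density. For $\alpha\le\gamma/3$, knowledge of $\sigma^2$ changes the minimax rate from
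$$n^{-4\alpha\beta/(4\alpha\beta+2\alpha+\beta)}\qquad\text{to}\qquad n^{-5\alpha\beta/(4\alpha\beta+2\alpha+\beta)}.$$
The first of these is also the optimal width of an honest band when $\sigma^2$ is known. For $\beta=2$ and $\alpha=1/10$, the estimation rate is $n^{-4/15}$ without restrictions, $n^{-1/3}$ with known variance, and $n^{-2/5}$ if the third moment is also known to vanish.

**Example 2.** Let $g(y,x)=I\{y\le0\}-1/2$, so that conditional mean and median coincide. Here $v_2(x_0)=F''(0)$. A reference density with $F''(0)\ne0$ is obtained from the logistic density by a small, smooth, compactly supported perturbation that preserves mass, mean and median. Over laws with $|F''(0)|\ge1/L$ the rate is therefore $\rho_3$, as for a known variance. Without this condition it is $\rho_2$, by Theorem 2.1(a) and (c). The rate over $\mathcal M_\alpha(g,2)$ is also $\rho_2$ for $g=(y^3,y^5)^\top$.

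**Example 3.** Let the conditional variance be an unknown constant $\vartheta$. Section B.4 shows that, for large $L$, the minimax rate over $\bigcup_\vartheta\mathcal M_\alpha(y^2-\vartheta,3)$ is
$$\max\{\rho_3,\ n^{-4\alpha/(1+4\alpha)}\}.\tag{4.1}$$
For $\beta=2$ and $\alpha=1/10$ this is $n^{-2/7}$, strictly between the first two rates in Example 1. For smooth $m$ an unknown parameter in $g$ costs nothing (Kiwitt & Neumeyer, 2010, Remark 3.4). For rough $m$ it can cost a power of $n$.

We did not impose (1.2) by reweighting, for the following reason. In the expansion of Kiwitt & Neumeyer (2010, Theorem 3.1), empirical likelihood acts on a perturbation $G$ of $F$ by the linear map
$$G\mapsto G(y)-\Big(\int g\,dG\Big)^{\!\top}\Big(\int gg^\top dF\Big)^{-1}\int_{-\infty}^yg\,dF .$$
The leading perturbation caused by a rough $m$ is a multiple of $F''$. The map removes it exactly when $f''/f$, with $f=F'$, is a linear combination of the components of $g$. For $g=(y,y^2-\sigma^2)^\top$ this is true of the normal density and false for the logistic density. We make no claim about the rate of the empirical likelihood estimator itself.

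## 5 Conclusion

For rough regression functions and sufficiently smooth error laws, moment restrictions help to separate oscillations of $m$ from the noise. Under a rank condition we have found the resulting minimax rate. For known moments we have also found the optimal width of bands that are valid for all measurable $m$ with $|m|\le1$.

The procedures use $\alpha$ and $\beta$ and are designed to establish rates. Adaptation to the smoothness, multivariate covariates, and lower bounds for degenerate restrictions other than those of Theorem 2.1(c) are not treated here.

## A Technical assumptions

For $0<b\le1$ let $[\phi]_b=\sup_{x\ne x'}|\phi(x)-\phi(x')|/|x-x'|^b$. For $b>0$ and $l=\lceil b\rceil-1$ let $\|\phi\|_b=\sum_{i\le l}\|\phi^{(i)}\|_\infty+[\phi^{(l)}]_{b-l}$. Write $\kappa_j(x)$ for the $j$th conditional cumulant of $\varepsilon$. Fix $L\ge1$ and put $s=2r$. The class $\mathcal M_\alpha(g,r)$ consists of the laws satisfying (1.1) and the following conditions.

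**(A1) Design and regression function.** The density of $X$ lies between $1/L$ and $L$ on $[0,1]$, and $|m|\le1$.

**(A2) Error law.** We have $E[\varepsilon^{2s}\mid X=x]\le L$ for all $x$, and $\|\kappa_j\|_\beta\le L$ for $2\le j\le s$. Moreover $\|\partial_y^jF_{\varepsilon|X}(y|\cdot)\|_\beta\le L$ for all $y$ and $0\le j\le s$.

**(A3) Restrictions.** Equation (1.2) holds. For all $l$, $|\theta|\le3$ and $0\le j\le s$ we have $\|\partial_\theta^jH_{g_l}(\theta,\cdot)\|_\beta\le L$ and $H_{g_l^2}(\theta,\cdot)\le L$.

**(A4) Rank.** For all $a\in\mathbb R^{r-2}$, $|\sum_{j=2}^{r-1}a_jv_j(x_0)|\ge|a|/L$. This is void for $r=2$.

**(A5) Smoothness of the regression function.** $[m]_\alpha\le1$.

The class $\mathcal M$ of section 3 is obtained by omitting (A5).

A *reference density* for $g$ is a positive, centered conditional density $f_0(y|x)$ with two properties. It is infinitely differentiable in $y$, with $|\partial_y^jf_0|\le C_jf_0$ for all $j$. It also satisfies (A2) and (A3) for every $s$, with constants that may depend on $s$.

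## B Proofs

The constants $c,C$ may change from line to line, and stochastic orders are uniform over the class considered. From $\lambda=n^{e_r/\gamma-1}$, $e_r\le\gamma$ and $e_r/s\le\alpha/(1+4\alpha)$ we get
$$\lambda\le1,\qquad n^{-r\alpha}\lambda^{p_r\alpha}\le\rho,\qquad n^{-(\beta\wedge1)}\le\rho,\qquad n^{-\alpha/(2\alpha+1)}=o(\delta).\tag{B.1}$$
The second relation is an equality when $r\alpha\le\gamma$. Write $\overline a=N^{-1}\sum_ia_i$ and $u_i=(X_i-x_0)/h$.

**Lemma B.1** *Under (A1), with probability tending to one, $N\asymp\rho^{-2}$ and*
$$\|\Pi a\|\le C\max_{l\le\ell}|\overline{u^la}|\le C\,\overline{|a|}\qquad\text{for all }a\in\mathbb R^N.$$

**Proof.** Let $n'=\lceil n/2\rceil$. A cell of design probability $\pi$ is good with probability $\binom{n'}3b(1-\pi)^{n'-3}\asymp\lambda$. Here $b\asymp\lambda n^{-3}$ is the probability that three given points form a good configuration in it.

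Two cells are both good with probability $\binom{n'}3\binom{n'-3}3bb'(1-\pi-\pi')^{n'-6}$. This is at most $(1-L/n)^{-6}$ times the product of the two individual probabilities. By Chebyshev's inequality, each of $2\ell+1$ equal subintervals of $J$ contains of the order of $nh\lambda=\rho^{-2}$ good cells, with probability tending to one.

Lagrange interpolation with nodes in alternate subintervals now gives $\|q\|^2\le C\overline{q^2}$ for $q\in\mathcal P$. For $q=\Pi a$ we have $\overline{q^2}=\overline{qa}\le C\|q\|\max_{l\le\ell}|\overline{u^la}|$. □

### B.1 Proof of Theorem 2.1(a)

We condition on $\hat m$ and the remaining design points, and work on the event of Lemma B.1. Put
$$d_i=m(X_i)-m(X_i'),\qquad d_i'=m(X_i)-m(X_i''),\qquad D_i=m(X_i)-\hat m(X_i).$$
These are now fixed numbers, bounded by 2.

Call a random vector $a$ *negligible* if $\overline{u^la}=O_p(\rho)$ for every fixed $l\ge0$. In that case $\Pi[qa]$ and $\overline{qa}$ are $O_p(\rho)\|q\|$, uniformly over polynomials $q$ of any fixed degree. A vector with independent entries, means $O(\rho)$ and bounded variances is negligible.

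Let $\kappa_j^*\in\mathcal P$ be the Taylor polynomial of $\kappa_j$ at $x_0$, and put
$$\kappa^*(z)=\sum_{j=2}^s\kappa_j^*z^j/j!,\qquad\Gamma^*(z,w)=\kappa^*(z+w)+\kappa^*(-z)+\kappa^*(-w).$$
At all three points of cell $i$, $\kappa_j$ differs from $\kappa_j^*(X_i)$ by $O(h^\beta+n^{-(\beta\wedge1)})=O(\rho)$. The relation between moments and cumulants, together with (A2), therefore gives
$$e^{zU+wV-\Gamma^*(z,w)}=e^{zd+wd'}+\mathcal E(z,w),\qquad e^{z\hat\varepsilon-\kappa^*(z)}=e^{zD}+\mathcal E'(z),\tag{B.2}$$
where all coefficients of $\mathcal E$ and $\mathcal E'$ are negligible. The next two lemmas use only (A1)–(A3).

**Lemma B.2** *For $2\le j\le s$,*
$$\|\hat\kappa_j-\kappa_j^*\|=O_p\Big(\rho+\overline{|d|^{p_j}}\,\max_i|d_i'|^{\,j-p_j}\Big).$$

**Proof.** Let $\Lambda=\hat\Gamma-\Gamma^*$ and $b_{\mu\nu}=\overline{|d|^\mu}\max_i|d_i'|^\nu$. These numbers are bounded, and Hölder's inequality gives $b_{\mu\nu}b_{\mu'\nu'}\le b_{\mu+\mu',\nu+\nu'}$. By (2.2) and (B.2),
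$$\Pi[(e^{zd+wd'}+\mathcal E)e^{-\Lambda}]=1.$$
Hence $\Lambda_{\mu\nu}$ is a fixed linear combination of terms
$$\Pi\Big[d^{\mu_0}d'^{\,\nu_0}\prod_{i\ge1}\Lambda_{\mu_i\nu_i}\Big],\qquad\sum_{i\ge0}\mu_i=\mu,\quad\sum_{i\ge0}\nu_i=\nu,$$
and of similar terms containing a coefficient of $\mathcal E$. Only coefficients of $\Lambda$ of lower degree occur in them. Induction on $\mu+\nu$ and Lemma B.1 give $\|\Lambda_{\mu\nu}\|=O_p(\rho+b_{\mu\nu})$. Finally, $\Gamma^*_{j0}=2\kappa_j^*$ for even $j$, and $\Gamma^*_{j-1,1}=\kappa_j^*$. □

Let $\Phi$ consist of $g_1,\dots,g_k$ and all indicators $I\{\cdot\le y\}$. For $\varphi\in\Phi$, let $q_{\varphi j}\in\mathcal P$ be the Taylor polynomial of $\partial_\theta^jH_\varphi(0,\cdot)$ at $x_0$. For a candidate $\xi$ put $t_j=\xi_j-\kappa_j^*$ and $\|t\|=\max_j\|t_j\|$.

**Lemma B.3** *Fix $T$. On the event $\overline{D^s}\le T\rho$, uniformly in $\varphi\in\Phi$ and $\|t\|\le2/\log n$,*
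$$\Psi_\varphi(\xi)=q_{\varphi0}+\sum_{j=2}^{s-1}\frac{t_j}{j!}\,\partial_\theta^jH_\varphi(0,x_0)+O_p(\rho)+o_p(1)\|t\|.$$

**Proof.** Let $\mathsf M(z)q=\Pi[qe^{zD}]$, and let $\mathsf W(z)$ be its inverse series. Since $\overline{|D|^j}\le C\delta^j$ for $j\le s$, the coefficients $\mathsf M_j$ and $\mathsf W_j$ have norm $O(\delta^j)$. Put
$$Q_\varphi(\theta)=\sum_{j<s}q_{\varphi j}\theta^j/j!,\qquad G_\varphi(\theta)=\Pi[Q_\varphi(\theta+D)]=\mathsf M(\partial_\theta)Q_\varphi(\theta).$$
Then $\sum_{j<s}\mathsf W_jG_\varphi^{(j)}(0)=q_{\varphi0}$ exactly.

At each node $\theta\in\{0,\dots,(s-1)\delta\}$, Taylor's formula gives
$$|H_\varphi(\theta+D_i,X_i)-Q_\varphi(\theta+D_i)(X_i)|\le C(h^\beta+\delta^s+|D_i|^s).$$
The centered part of $\hat G_\varphi(\theta)$ is $O_p(N^{-1/2})$. For $g_l$ this follows from Chebyshev's inequality. For the indicators it holds uniformly in $y$, by symmetrization and Lévy's maximal inequality.

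Thus $\hat G_\varphi-G_\varphi=O_p(\rho)$ at the nodes, and interpolation gives $\hat G_\varphi^{(j)}(0)-G_\varphi^{(j)}(0)=O_p(\rho\delta^{-j})$. It follows that
$$\sum_{j<s}\mathsf W_j\hat G_\varphi^{(j)}(0)=q_{\varphi0}+O_p(\rho),\qquad\hat G_\varphi^{(j)}(0)=q_{\varphi j}+O_p(\delta)\quad(j<s).\tag{B.3}$$

By (B.2), $\hat{\mathsf M}(z;\xi)q=\Pi[q(e^{zD}+\mathcal E')\exp(-\sum_jt_jz^j/j!)]$. With $t_1=0$, this yields for $j\ge1$
$$\hat{\mathsf M}_j(\xi)=\mathsf M_j-\Pi[t_j\,\cdot\,]/j!+O_p(\rho+\delta\|t\|+\|t\|^2).$$
The $j$th coefficient of an inverse series is minus the $j$th coefficient of the series, plus signed products of at least two nonconstant coefficients. Hence $\hat{\mathsf W}_j(\xi)=\mathsf W_j+\Pi[t_j\,\cdot\,]/j!$, with a remainder of the same order. Combine this with (B.3) and with $\Pi[t_jq_{\varphi j}]=t_jq_{\varphi j}(x_0)+O(h\|t\|)$. □

Now assume (A4) and (A5) as well. The Marcinkiewicz–Zygmund inequality within a bin, and a Chernoff bound for the bin count, give
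$$\sup_xE|\hat m(x)-m(x)|^s\le Cn^{-s\alpha/(2\alpha+1)}.$$
So $\overline{D^s}=o_p(\rho)$ by (B.1). Moreover $|d_i|\le(\lambda/n)^\alpha$ and $|d_i'|\le n^{-\alpha}$. By Lemma B.2 and (B.1), $\hat\kappa_j-\kappa_j^*$ is $O_p(\rho)$ for $j\ge r$ and $o_p(1/\log n)$ for all $j$.

The candidate with $\xi_j=\kappa_j^*$ for $j<r$ is therefore feasible with probability tending to one. Since $q_{g_l0}=0$, Lemma B.3 shows that its criterion value is $O_p(\rho)$. The same is then true of $\tilde\xi$. Applying Lemma B.3 to $\tilde\xi$ and using (A4), we obtain
$$\|\tilde t\|\le O_p(\rho)+o_p(1)\|\tilde t\|.$$
Hence $\|\tilde t\|=O_p(\rho)$. Lemma B.3 for the indicators, evaluated at $x_0$, proves (a). □

### B.2 Proof of Theorem 2.1(b) and (c)

We construct two priors for $m$ whose difference imitates a change of the error law. The first lemma supplies the shape of the difference between their cumulants.

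For $K(t)=\int e^{i\omega\cdot t}S(d\omega)$ on $\mathbb R^j$, with $S$ a finite complex measure, put
$$\mathcal N(K)=\int\prod_{l=1}^j(1+|\omega_l|)^\alpha\,|S|(d\omega).$$
Write $\operatorname{diam}t=\max_{a,b}|t_a-t_b|$ and $[j]=\{1,\dots,j\}$.

**Lemma B.4** *Let $j\ge2$ and $0<\lambda\le1$. There is a real, symmetric function $K$ on $\mathbb R^j$, invariant under common translation of its arguments, with the following properties.*

1. *$K(0)=1$, and $K(t)=0$ if $\operatorname{diam}t\ge2$.*
2. *$\mathcal N(K)\le C\lambda^{-p_j\alpha}$.*
3. *For $2\le l\le j$ and every surjection $\sigma:[j]\to[l]$, $\int K(t_{\sigma(1)},\dots,t_{\sigma(j)})^2\,dt_2\cdots dt_l\le C\lambda$.*

*The constant $C$ depends only on $j$ and $\alpha$.*

**Proof.** Fix a smooth nonincreasing $\psi$ with $\psi=1$ on $[0,1]$ and $\psi=0$ on $[2,\infty)$. For $A\subset[j]$ put
$$B_{A,w}(t)=\prod_{a<b,\ a,b\in A}\psi(|t_a-t_b|/w).$$
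The function $B_{A,1}$ is smooth and compactly supported in the differences of the coordinates in $A$. Its spectral measure therefore has all moments and is concentrated on $\{\omega_l=0\text{ for }l\notin A\}$. Rescaling and convolving spectral measures gives
$$\mathcal N(B_{A,w}B_{[j],d})\le Cw^{-|A|\alpha}d^{-(j-|A|)\alpha}\qquad(w\le d\le1).\tag{B.4}$$
For even $j$, the function $K=B_{[j],\lambda}$ has the required properties.

Let $j$ be odd, and put $E_{l,w}=\sum_{|A|=l}B_{A,w}$, so that $E_{0,w}=1$. Suppose that $a$ coordinates of $t$ take one value and the other $j-a$ take a second value, at distance at least $2w$ from the first. For $l\ge2$ we then have
$$E_{l,w}(t)=\binom al+\binom{j-a}l.$$
The case $a=0$ gives the value at the origin.

For $l=2,4,\dots,j-1$ these polynomials in $a$ have exact degree $l$. Together with the constant 1 they form a basis of the polynomials of degree less than $j$ that are invariant under $a\mapsto j-a$. As $j$ is odd, $\prod_{i=1}^{j-1}(1-a/i)$ is such a polynomial. So there are constants $c_l$ for which
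$$P=\sum_{l=0,2,\dots,j-1}c_lE_{l,\lambda}$$
equals 1 at the origin and vanishes at every two-valued $t$ with $\operatorname{diam}t\ge2\lambda$.

Let $i_0$ be the largest integer with $6^{i_0}\lambda\le1$. Put $w_i=2^i\lambda$ and $\Theta_i=B_{[j],3^{-i}}$, and define
$$K=P\,\Theta_{i_0}+c_{j-1}\sum_{i=0}^{i_0-1}(E_{j-1,\lambda}-E_{j-1,w_i})(\Theta_i-\Theta_{i+1}).$$
Property 1 is clear. Also $|K|\le C$, because $\Theta_i$ decreases in $i$.

*Property 3.* If $\Theta_i(t)\ne\Theta_{i+1}(t)$, then $\operatorname{diam}t>3^{-i-1}\ge2w_i$. The sum therefore vanishes at every two-valued $t$, and the case $l=2$ follows from the choice of $P$.

Let $l\ge3$. The first term is supported on a set of measure at most $C9^{-i_0}\le C\lambda$. On the support of the $i$th summand, all $l$ variables are within $2\cdot3^{-i}$ of each other, and two of them are within $2w_i$. This set has measure at most $Cw_i3^{-i}=C\lambda(2/3)^i$. Summing over $i$ proves the claim.

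*Property 2.* Telescoping gives
$$K=\sum_{l\le j-3}c_lE_{l,\lambda}\Theta_{i_0}+c_{j-1}E_{j-1,\lambda}\Theta_0-c_{j-1}\sum_{i<i_0}E_{j-1,w_i}(\Theta_i-\Theta_{i+1}).$$
By (B.4), the three parts contribute to $\mathcal N(K)$ at most
$$C\lambda^{-(j-3)\alpha}27^{i_0\alpha},\qquad C\lambda^{-(j-1)\alpha},\qquad C\lambda^{-(j-1)\alpha}\sum_{i\ge0}(3/2^{j-1})^{i\alpha}.$$
Each is $O(\lambda^{-(j-1)\alpha})$, since $27^{i_0}\le\lambda^{-2}$ and $j\ge3$. □

**Lemma B.5** *Let $2\le j\le M$, let $K$ be as in Lemma B.4, and let $\tau:\mathbb R\to\mathbb R$ satisfy $\|\tau\|_\alpha<\infty$. There are random functions $\Xi^+,\Xi^-$, each a sum of independent terms supported in intervals of length 8, with*
$$\|\Xi^\pm\|_\alpha\le C_M\{\|\tau\|_\alpha\,\mathcal N(K)\}^{1/j}.$$
*Their joint cumulants agree at every order up to $M$ other than $j$. At order $j$, that of $\Xi^+$ minus that of $\Xi^-$ equals $K(t)\,j^{-1}\sum_l\tau(t_l)$.*

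**Proof.** Choose a Lipschitz function $\chi$ supported in $[-1,1]$ with $\sum_{a\in\mathbb Z}\chi(\cdot-a)=1$. Choose a Lipschitz function $\tilde\chi$ supported in $[-4,4]$ and equal to 1 on $[-3,3]$. The required difference is $\sum_a\Delta_a$, where $\Delta_a$ is the symmetrization of
$$\int\tau(t_1)\chi(t_1-a)e^{i\omega_1t_1}\prod_{l\ge2}\tilde\chi(t_l-a)e^{i\omega_lt_l}\,S(d\omega).$$
The norm $\|\cdot\|_\alpha$ is submultiplicative, and $\|e^{i\omega\cdot}\|_\alpha\le3(1+|\omega|)^\alpha$. Split the factors and $S$ into real and imaginary parts, normalize the factors, and apply the polarization identity
$$\operatorname{Sym}(\phi_1\otimes\dots\otimes\phi_j)=\frac1{2^jj!}\sum_{e\in\{\pm1\}^j}e_1\cdots e_j\Big(\sum_le_l\phi_l\Big)^{\otimes j}.$$
This gives $\Delta_a=b\,E[\varsigma\,\phi^{\otimes j}]$ with $0\le b\le C\|\tau\|_\alpha\mathcal N(K)$. Here $\varsigma$ is a random sign, and $\phi$ is a random function supported in $[a-4,a+4]$ with $\|\phi\|_\alpha\le1$.

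The first $M$ power sums of $M$ distinct numbers have a nonsingular Jacobian. Hence there are $u^\pm\in[0,1]^M$ whose power sums agree at all orders up to $M$, except at order $j$, where that of $u^+$ is larger by some $c_*>0$.

Let $\zeta^\pm$ be uniform on the entries of $u^\pm$ and independent of $(\varsigma,\phi)$, and put $Z^\pm=\zeta^{\pm\varsigma}\phi$. The moments of $Z^+$ and $Z^-$ agree below order $j$. At order $j$ their moments, and hence their cumulants, differ by $(c_*/M)E[\varsigma\phi^{\otimes j}]$.

With mutually independent copies $Z_i^+,Z_i^-$, define
$$\Xi_a^\pm=(bM/c_*^2)^{1/j}\sum_{i=1}^M(u_i^\pm Z_i^++u_i^\mp Z_i^-).$$
The cumulants of order $l$ differ by
$$(bM/c_*^2)^{l/j}\sum_i\{(u_i^+)^l-(u_i^-)^l\}\,(\operatorname{cum}_lZ^+-\operatorname{cum}_lZ^-).$$
This is $\Delta_a$ for $l=j$ and zero for all other $l\le M$. Sum independent versions over $a$. The norm bound holds because the supports have bounded overlap. □

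Fix a reference density $f_0$ and an integer $M\ge\max\{r+1,1/\alpha\}$. For $\tau=(\tau_2,\dots,\tau_r)$, let $a(z)=\sum_{j\le M}a_j(\tau)z^j$ be the Taylor polynomial of $\exp(\sum_j\tau_jz^j/j!)$. Given functions $\tau_j(x)$, put
$$f_\tau(y|x)=\sum_{j\le M}a_j(\tau(x))(-\partial_y)^jf_0(y|x).$$
For small $\tau$ this is a centered density with $|f_\tau/f_0-1|\le C|\tau|$. Integration by parts shows that its cumulants of order $j\le M$ exceed those of $f_0$ by $\tau_j$, where $\tau_j=0$ for $j>r$. With $v_j$ computed under $f_0$, we also have
$$\int g(y,x)f_\tau(y|x)\,dy=\sum_{j=2}^Ma_j(\tau(x))\,v_j(x).\tag{B.5}$$

**Proposition B.6** *Let $\rho,\lambda,h$ be any positive sequences with*
$$\lambda\le1,\qquad 1/n\le h\le1,\qquad\rho\le n^{-r\alpha}\lambda^{p_r\alpha},\qquad nh\lambda\rho^2\le1.$$
*Let $\tau_2,\dots,\tau_r:[0,1]\to\mathbb R$ vanish outside an interval of length $h$ and satisfy $\|\tau_j\|_\infty+n^{-\alpha}[\tau_j]_\alpha\le c_0\rho$. If $c_0$ is small enough, then for large $n$ there are priors $\pi_0,\pi_1$ on $\{m:|m|\le n^{-\alpha},\ [m]_\alpha\le1\}$ with the following property. Under uniform design, the laws of the sample under $(\pi_0,f_0)$ and $(\pi_1,f_\tau)$ have total variation distance at most $1/8$.*

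**Proof.** *The priors.* Let $R\ge1$ be a constant chosen below, and extend each $\tau_j$ continuously to $\mathbb R$ by constants. Apply Lemma B.5 to $\tau_j(\cdot/(Rn))$ and the kernel $K_j$ of Lemma B.4, independently for $j=2,\dots,r$. Since $\rho\lambda^{-p_j\alpha}\le n^{-j\alpha}$, we get $\|\Xi_j^\pm\|_\alpha\le Cc_0^{1/r}n^{-\alpha}$.

Let $\pi_0$ and $\pi_1$ be the laws of $\sum_j\Xi_j^+(Rn\,\cdot)$ and $\sum_j\Xi_j^-(Rn\,\cdot)$. They satisfy the stated bounds if $c_0$ is small in terms of $R$. Up to order $M$, their cumulants differ only by
$$\Delta_j(x_1,\dots,x_j)=K_j(Rnx)\,j^{-1}\sum_l\tau_j(x_l),\qquad2\le j\le r.$$
In particular $\Delta_j(x,\dots,x)=\tau_j(x)$.

*One cluster.* Split the design into clusters at the gaps longer than $8/(Rn)$. Given the design, the responses of different clusters are independent under both mixtures. Consider a cluster $x_1,\dots,x_\nu$. Let $p_0,p_1$ be the two joint densities of its responses, and let $p_*=\prod_if_0(y_i|x_i)$. The bound on $\partial_y\log f_0$ gives $p_0\ge C^{-\nu}p_*$.

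Write $z_i=-\partial_{y_i}$. In $p_0$ and $p_1$, replace $m$ by $\theta m$ and $a(z_i)$ by $a(\theta z_i)$, and expand in $\theta\in[0,1]$ to order $M$. Since $|a_j|\le Cn^{-j\alpha}$, the $l$th derivative in $\theta$ of the $i$th factor is at most $Cn^{-l\alpha}f_0(y_i|x_i)$ in absolute value. Both remainders at $\theta=1$ are therefore at most $C^\nu n^{-(M+1)\alpha}p_*\le C^\nu n^{-1}p_*$.

The Taylor polynomials at $\theta=1$ are $e^{\mathcal K_0(z)}p_*$ and $e^{\mathcal K_1(z)}p_*$, with the series truncated after total degree $M$. Here $\mathcal K_0$ is the cumulant series of $(m(x_i))_i$ under $\pi_0$. The series $\mathcal K_1$ is the one under $\pi_1$ plus $\sum_{i,j}\tau_j(x_i)z_i^j/j!$.

In $\mathcal K_0-\mathcal K_1$ the pure powers cancel. Each remaining coefficient is a bounded multiple of some $\Delta_j(x_{i_1},\dots,x_{i_j})$ whose indices are not all equal. The truncated series have bounded coefficients and polynomially many terms in $\nu$. Each monomial of degree at most $M$ maps $p_*$ to a function bounded by $Cp_*$. Consequently
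$$\int\frac{(p_1-p_0)^2}{p_0}\le C_1^\nu\Big(n^{-2}+\sum_{j=2}^r{\sum}'\Delta_j(x_{i_1},\dots,x_{i_j})^2\Big),\tag{B.6}$$
where $\sum'$ runs over nonconstant index tuples and $C_1$ does not depend on $R$ or $c_0$.

*Averaging over the design.* Let $\nu_1$ be the size of the cluster of $X_1$. If $\nu_1\ge v$, then at least $v$ design points lie within $8v/(Rn)$ of $X_1$. For $l\le r$ and $v\ge2l$ this gives
$$P(\nu_1\ge v\mid X_1,\dots,X_l)\le\binom n{v-l}\Big(\frac{16v}{Rn}\Big)^{v-l}\le(32e/R)^{v-l}.$$
Fix $R$ so large that $E[C_1^{\nu_1}\mid X_1,\dots,X_l]\le C$.

Squared Hellinger distance is subadditive over independent clusters, and on each cluster it is bounded by (B.6). By properties 1 and 3 of Lemma B.4, the tuples with $l\ge2$ distinct indices contribute in expectation at most
$$Cn^l\,(c_0\rho)^2\,h\,n^{1-l}\lambda\le Cc_0^2.$$
The terms $n^{-2}$ contribute $O(1/n)$. The squared Hellinger distance between the two mixtures is thus at most $Cc_0^2+o(1)$. □

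We will use the following consequence, with $\rho,h,\lambda,J$ as in (2.1).

**(∗)** *If the $\tau_j$ vanish outside $J$ and satisfy $|\tau_j|\le c\rho$ and $\|\tau_j\|_\beta\le c$ for a small enough $c$, then the conclusion of Proposition B.6 holds.*

Indeed, if $r\alpha\ge\gamma$, take $m=0$ under both priors. The squared Hellinger distance is then at most $Cc^2nh\rho^2=Cc^2$. If $r\alpha<\gamma$, then $\alpha<\beta\wedge1$, and (B.1) gives
$$|\tau_j(x)-\tau_j(x')|\le Cc\min\{\rho,|x-x'|^{\beta\wedge1}\}\le Cc\rho\,(n|x-x'|)^\alpha.$$
So the proposition applies.

**Proof of (b).** Let $\zeta$ be a smooth function with values in $[0,1]$, supported in $[-1/2,1/2]$, with $\zeta(0)=1$. For a small constant $c_1$ put
$$b(x)=c_1\rho\,\zeta((x-x_0)/h),\tag{B.7}$$
so that $\|b\|_\beta\le Cc_1$.

Regard $\sum_{j=2}^Ma_j(\tau)v_j=0$ as $k$ equations in the $k$ unknowns $\tau_2,\dots,\tau_{r-1}$, with parameters $\tau_r$ and $v=(v_2,\dots,v_M)$. At $\tau=0$ and $v=v(x_0)$, the Jacobian has columns $v_j(x_0)/j!$ and is invertible. The implicit function theorem gives a smooth solution. It vanishes when $\tau_r=0$, so it has the form $\tau_j=\tau_r\Omega_j(\tau_r,v)$ with $\Omega_j$ smooth.

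Insert $\tau_r=b(x)$ and $v=v(x)$. The resulting functions satisfy the conditions of (∗). By (B.5), $f_\tau$ satisfies (1.2) exactly.

The coefficients $a_j(\tau(\cdot))$ are bounded in $\|\cdot\|_\beta$ and tend to zero uniformly for $j\ge1$. Hence $f_0$ and $f_\tau$ satisfy (A2)–(A4) for large $L$. At $x_0$ their distribution functions satisfy
$$F_\tau-F_0=\sum_{j=2}^r\tau_j(x_0)(-1)^jF_0^{(j)}/j!+O(\rho^2).$$
The functions $F_0^{(j)}$ are linearly independent, as their Fourier transforms show. Thus $\|F_\tau-F_0\|_\infty\ge c\rho$. Le Cam's two-point argument, applied to the mixtures in (∗), proves (2.3). □

**Proof of (c).** Here $H_g(\cdot,x)$ is odd, so $v_j=0$ for even $j$. Take $r=2$ and $\tau_2=b$. Then $a_j=0$ for odd $j$, and (B.5) vanishes. The rest of the proof is as in (b). □

### B.3 Proof of Theorem 3.1

Throughout, use (2.1) with $r=p$, so that $\rho=\rho_p$ and $s=2p$.

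**(a)** Put $\xi_j=\kappa_j^*$ for $j\le p$; these polynomials are known. Put $\xi_j=\hat\kappa_j$ for $p<j\le s$, and let $\check F_n(y)=\Psi_{I\{\cdot\le y\}}(\xi)(x_0)$. Since $p_j\ge p$ for $j>p$, Lemma B.2 gives, uniformly over $\mathcal M$,
$$\|t\|=O_p(\rho+\overline{d^p}).$$

Let $\hat A$ be the coefficient of $z^p/p!$ in $\overline{\exp\{zU-\xi(z)-\xi(-z)\}}$. It involves only known cumulants. Let $\hat B$ be the coefficient of $z^s/s!$ in $\overline{\exp\{z\hat\varepsilon-\xi(z)\}}$. By (B.2),
$$\hat A=\overline{d^p}+O_p(\rho),\qquad\hat B=\overline{D^s}+O_p(\rho+\overline{d^p}).$$
As $p$ and $s$ are even, both averages are nonnegative. For $S=\overline{d^p}+\overline{D^s}$ and $\hat S=|\hat A|+|\hat B|$ we obtain, uniformly over $\mathcal M$,
$$\hat S=O_p(\rho+S),\qquad S=O_p(\rho+\hat S).$$

Over $\mathcal M_\alpha$ we have $S=O_p(\rho)$, by the bounds on $d$ and $D$ at the end of section B.1. Choose $T_0$ such that, for large $n$, $P(\hat S\le T_0\rho)\ge1-\eta$ on this class.

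On the event $\{\hat S\le T_0\rho\}$, both $\overline{D^s}$ and $\|t\|$ are $O_p(\rho)$, uniformly over the larger class $\mathcal M$. By Lemma B.3 there is then a $T$ with
$$\limsup_n\sup_{P\in\mathcal M}P\big(\hat S\le T_0\rho,\ \|\check F_n-F\|_\infty>T\rho\big)\le\eta .$$
Use the band $\check F_n\pm T\rho$ if $\hat S\le T_0\rho$, and the band $[0,1]$ otherwise. □

**(b)** Let $k\ge1$ and let $b$ be as in (B.7). Let $Q^\circ$ be uniform on $\{\pm1/2\}$, and put $Q_x=(1-b(x))\delta_0+b(x)Q^\circ$. For $2\le j\le p$, let $\tau_j(x)$ be the $j$th cumulant of $Q_x$. These are polynomials in $b(x)$ without constant term, so (∗) provides priors $\pi_0,\pi_1$. Define
$$f_1(\cdot|x)=\sum_{l\ge0}b(x)^l\,f_\tau(\cdot|x)*(\delta_0-Q^\circ)^{*l}.$$
The $l$th convolution power has total variation at most $2^l$ and is supported in $[-l/2,l/2]$. Also $f_0(y-\theta|x)\le e^{C|\theta|}f_0(y|x)$ and $\|b^l\|_\beta\le(Cc_1)^l$. For small $c_1$, it follows that $f_1$ is a centered density satisfying (A2), with
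$$f_1(\cdot|x)*Q_x=f_\tau(\cdot|x).$$
The cumulants of $f_1$ and $f_0$ agree up to order $p$ by construction. They also agree at order $p+1$, because $Q_x$ is symmetric. As $k+1\le p+1$, the density $f_1$ has the prescribed moments. For polynomial $g$, (A3) and (A4) then follow from (A2) after enlarging $L$.

At $x_0$,
$$F_1-F_0=c_1\rho\Big(\sum_{j=0,2,\dots,p}\frac{2^{-j}}{j!}F_0^{(j)}-F_0*Q^\circ\Big)+O(\rho^2).$$
The bracket is not zero, since $\cos(\omega/2)$ is not a polynomial near $\omega=0$. Hence $\|F_1-F_0\|_\infty\ge2c\rho$ for some $c>0$.

Attach independent fair signs $\varsigma$ and uniform variables $\upsilon$ on $[0,1]$ to the cells of a grid of mesh $n^{-3}$. On each cell put $w(x)=\frac12\varsigma I\{\upsilon\le b(x)\}$. For $m\sim\pi_1$, the model with regression function $m+w$ and error density $f_1$ lies in $\mathcal M$.

With probability $1-O(1/n)$ all design points lie in different cells. Given such a design, the responses have the same law as under $(\pi_1,f_\tau)$. So this mixture is within total variation $1/8+o(1)$ of the mixture $(\pi_0,f_0)$, which is supported on $\mathcal M_\alpha$.

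Under the latter, an honest band covers both $F_0$ and $F_1$ with probability at least $1-2\eta-1/8-o(1)$. This exceeds $1/4$ for large $n$, and on this event $\hat w_n\ge c\rho$.

For $k=0$, use the same argument with $b$ a small positive constant, $\tau=0$ and $\pi_0=\pi_1$ concentrated at $m=0$. Then $F_1$ and $F_0$ do not depend on $n$ and have different variances. □

### B.4 Proof of (4.1)

Let $\hat\vartheta$ be the average of $U_i^2/2$ over the good cells of all of $[0,1]$, formed with $\lambda_0=\min\{1,n^{-(1-4\alpha)/(1+4\alpha)}\}$ in place of $\lambda$. As in Lemma B.1, there are of the order of $n\lambda_0$ such cells. Hence
$$\hat\vartheta-\vartheta=O_p\big((\lambda_0/n)^{2\alpha}+(n\lambda_0)^{-1/2}\big)=O_p\big(n^{-4\alpha/(1+4\alpha)}+n^{-1/2}\big).$$
The statistic $\Psi_\varphi$ is linear in $\varphi$, and $\Psi_1=1$. Using $y^2-\hat\vartheta$ in Step 4 therefore changes the criterion by at most $|\hat\vartheta-\vartheta|$. The argument of section B.1 then gives the error bound $O_p(\rho_3+|\hat\vartheta-\vartheta|)$.

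The lower bound $\rho_3$ is Theorem 2.1(b). The second term in (4.1) matters only for $\alpha<1/4$. In that case apply Proposition B.6 with logistic $f_0$ and
$$r=2,\qquad h=1,\qquad\lambda=\lambda_0,\qquad\rho=n^{-4\alpha/(1+4\alpha)},\qquad\tau_2\equiv c_0\rho.$$
Both error laws have constant variance, and their distribution functions are at distance at least $c\rho$. □

## C References

M. Akritas and I. Van Keilegom (2001). *Non-parametric estimation of the residual distribution.* Scand. J. Statist. 28, 549–567.

P. M. Aronow and P. Lopatto (2026). *Nearly-minimax variance estimation under rough random design.* arXiv:2607.13170.

Y. Baraud (2004). *Confidence balls in Gaussian regression.* Ann. Statist. 32, 528–551.

E. Dobriban, R. Mukherjee, J. M. Robins and Z. Wang (2026). *Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach.* arXiv:2609.08783.

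J. Jin, L. Mackey and V. Syrgkanis (2025). *It's hard to be normal: the impact of noise on structure-agnostic estimation.* arXiv:2507.02275.

S. Kiwitt, E.-R. Nagel and N. Neumeyer (2008). *Empirical likelihood estimators for the error distribution in nonparametric regression models.* Math. Meth. Statist. 17, 241–260.

S. Kiwitt and N. Neumeyer (2010). *Estimating the conditional error distribution in nonparametric regression.* Preprint 2010-07, Universität Hamburg.

O. Lepski, A. Nemirovski and V. Spokoiny (1999). *On estimation of the $L_r$ norm of a regression function.* Probab. Theory Relat. Fields 113, 221–253.

M. G. Low (1997). *On nonparametric confidence intervals.* Ann. Statist. 25, 2547–2554.

U. U. Müller, A. Schick and W. Wefelmeyer (2003). *Estimating the error variance in nonparametric regression by a covariate-matched U-statistic.* Statistics 37, 179–188.

U. U. Müller, A. Schick and W. Wefelmeyer (2007). *Estimating the error distribution function in semiparametric regression.* Statist. Decisions 25, 1–18.

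V. Oryshchenko and R. J. Smith (2019). *Improved density and distribution function estimation.* Electron. J. Statist. 13; arXiv:1711.04793.

J. Qin and J. Lawless (1994). *Empirical likelihood and general estimating equations.* Ann. Statist. 22, 300–325.

J. Robins, L. Li, E. Tchetgen and A. van der Vaart (2008). *Higher order influence functions and minimax estimation of nonlinear functionals.* IMS Collections 2, 335–421.

Y. Shen, C. Gao, D. Witten and F. Han (2020). *Optimal estimation of variance in nonparametric regression with random design.* Ann. Statist. 48, 3589–3618.

L. Wang, L. D. Brown, T. T. Cai and M. Levine (2008). *Effect of mean on variance function estimation in nonparametric regression.* Ann. Statist. 36, 646–664.
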